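\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{corol}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{notation}[thm]{Notation}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\newtheorem{example}[thm]{Example}

\newcommand{\F}{\mathbb F}
\newcommand{\oX}{\overline{X}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\title[Kantorovich ultra-norms and nearest neighbors]{Kantorovich ultra-norms and nearest neighbor transportation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the theorem of Megrelishvili and Shlossberg on non-archimedean (NA) transportation: over every NA valued field the Kantorovich ultra-seminorm of a vector is attained by a plan on its support, with entries in the additive group generated by its coefficients. We define the ultra-seminorm by an explicit formula in terms of balls. An optimal plan is then obtained by repeatedly moving the whole mass of a point to its nearest neighbor. The same argument yields the NA Arens-Eells embedding.
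\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

The Kantorovich norm measures the least cost of transporting one distribution of mass to another. Megrelishvili and Shlossberg \cite{MS} introduced its non-archimedean (in short, NA) counterpart. There the masses belong to an NA valued field $\F$, the distance is an ultra-pseudometric, and a plan costs as much as its most expensive shipment. Their main result has two parts. The NA Arens-Eells theorem \cite[Theorem 4.3]{MS} says that the infimum of the costs is the largest ultra-seminorm extending the distance, and that points outside the support of a vector $u$ can be ignored. The Min-attaining Theorem \cite[Theorem 5.6]{MS} adds that the infimum is attained, with shipments in the additive group $G_u$ generated by the coefficients of $u$.

The proof in \cite{MS}, the only one known to us, starts from an arbitrary plan and improves it. One rewriting procedure removes the points outside the support, and a second one removes the coefficients outside $G_u$. Attainment is then deduced from the fact that the valuation takes only finitely many values on $G_u$ in each compact interval of positive reals. This last step distinguishes two cases according to the characteristic, and uses Ostrowski's theorem and a further induction.

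We proceed in the opposite direction and start from the answer. In Section \ref{s:NATP} we view a vector $u$ as a distribution of total mass zero. In Section \ref{s:main} we put
$$\|u\|:=\sup\big\{\, r\,|u(B)| : B \text{ is an open ball of radius } r \,\big\},$$
where $u(B)$ is the mass of $B$. Moving the mass of a support point to its nearest neighbor in the support costs at most $\|u\|$, since this cost is one of the terms of the supremum. By the strong triangle inequality, the remaining vector has seminorm at most $\|u\|$, and its support is smaller. This single induction gives both theorems in full generality (Theorem \ref{t:main}). It needs neither rewriting procedure, and nothing about $\F$ beyond the axioms of a valuation. In Section \ref{s:path} we observe that the optimal plan can be chosen to follow a path.

The ingredients have precedents. Testing against Lipschitz functions, here the indicators of balls, is the usual approach to the real Arens-Eells space \cite{AE,Wea}. Our formula is a max-analogue of the well known sum formula for the real Kantorovich norm on trees and ultra-metric spaces (see \cite{God,Klo,SV}). Masses of balls also determine the $\infty$-Wasserstein distance on an ultra-metric space \cite{MMWW} and the ultra-metric on probability measures of \cite{VR}. Nearest point maps were used by C\'uth and Doucha \cite{CD} to construct bases of real free spaces over ultra-metric spaces. Closest to our induction is Claim 6 in the proof of \cite[Theorem 4.3]{MS}, where support points at distance zero are merged in order to describe the vectors of seminorm zero. The formula above allows us to make this move for nearest neighbors at any distance.

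\section{Non-archimedean transportation}\label{s:NATP}

\subsection{Preliminaries}

Throughout, $\F$ is an \emph{NA valued field}. So it carries a function $|\cdot|:\F\to[0,\infty)$, vanishing exactly at $0$, with $|st|=|s||t|$ and $|s+t|\le\max\{|s|,|t|\}$. The valuation may be trivial, and $\F$ need not be complete. An \emph{ultra-seminorm} on an $\F$-vector space is a function $\sigma$ with values in $[0,\infty)$ such that
$$\sigma(su)=|s|\,\sigma(u),\qquad \sigma(u+v)\le\max\{\sigma(u),\sigma(v)\}.$$
It is an \emph{ultra-norm} if it is positive on non-zero vectors.

Let $L_\F(X)$ be the $\F$-vector space with basis $X$ and zero vector $\mathbf 0$, and let $\oX:=X\cup\{\mathbf 0\}$. We fix an \emph{ultra-pseudometric} $d$ on $\oX$, that is, a pseudometric with $d(x,z)\le\max\{d(x,y),d(y,z)\}$. For $z\in\oX$ and $r\ge0$ put
$$B(z,r):=\{x\in\oX: d(z,x)<r\}.$$

\begin{notation}\label{n:mass}
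Let $u\in L_\F(X)$. The \emph{mass} $u(x)$ of a point $x\in X$ is its coefficient in $u$. The point $\mathbf 0$ gets the mass $u(\mathbf 0):=-\sum_{x\in X}u(x)$. For $B\subseteq\oX$ put $u(B):=\sum_{x\in B}u(x)$. This is linear in $u$, and for all $a,b\in\oX$ the vector $a-b$ satisfies
\begin{equation}\label{e:dipole}
(a-b)(B)=1_B(a)-1_B(b),
\end{equation}
where $1_B$ is the $\F$-valued indicator of $B$. Let $\supp(u):=\{x\in\oX:u(x)\ne0\}$, and let $G_u$ be the additive subgroup of $\F$ generated by the coefficients of $u$. All the masses, including $u(\mathbf 0)$, lie in $G_u$. They add up to zero, so a non-zero vector has at least two support points.
\end{notation}

For $u\neq\mathbf 0$ this is the support as defined in \cite[Notation 2.1]{MS}. For $u=\mathbf 0$ the convention there is $\{\mathbf 0\}$ instead of $\emptyset$. The difference is immaterial, as there is nothing to transport.

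\subsection{Decompositions and their cost}

A \emph{decomposition} (or \emph{plan}) of $u\in L_\F(X)$ is an expression
$$u=\sum_{k=1}^l s_k(a_k-b_k),\qquad s_k\in\F,\quad a_k,b_k\in\oX.$$
Its $k$-th term ships $s_k$ from $a_k$ to $b_k$, and its \emph{cost} is $\max_k|s_k|\,d(a_k,b_k)$. The empty sum is a decomposition of $\mathbf 0$ of cost $0$. Every vector has a decomposition, because $x=x-\mathbf 0$. The \emph{NA transportation problem} asks for one of least cost.

If an ultra-seminorm $\sigma$ satisfies $\sigma(a-b)\le d(a,b)$ for all $a,b\in\oX$, then for every decomposition of $u$ we have
\begin{equation}\label{e:weak}
\sigma(u)\le\max_k|s_k|\,\sigma(a_k-b_k)\le\max_k|s_k|\,d(a_k,b_k).
\end{equation}

\section{Kantorovich ultra-norms via balls}\label{s:main}

\begin{defi}[{\cite[Definition 4.2]{MS}}]
An ultra-seminorm $\sigma$ on $L_\F(X)$ is \emph{$d$-compatible} if $\sigma(a-b)=d(a,b)$ for all $a,b\in\oX$. The largest $d$-compatible ultra-seminorm is called the \emph{Kantorovich ultra-seminorm} for $d$.
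\end{defi}

Its existence is part of the next theorem, which contains Theorem 4.3, Theorem 5.6 and Corollary 5.7 of \cite{MS}.

\begin{thm}[NA Arens-Eells embedding and min-attaining property]\label{t:main}
Let $\F$ be any NA valued field and $d$ any ultra-pseudometric on $\oX$. For $u\in L_\F(X)$ put
\begin{equation}\label{e:norm}
\|u\|:=\sup\big\{\,r\,|u(B(z,r))| : z\in\oX,\ r\ge0\,\big\}.
\end{equation}
\begin{enumerate}
\item $\|\cdot\|$ is the Kantorovich ultra-seminorm for $d$. It is an ultra-norm if $d$ is an ultra-metric.
\item $\|u\|$ is the least cost of a decomposition of $u$. This cost is attained by a decomposition with points in $\supp(u)$ and coefficients in $G_u$.
\item Let $u=\sum_{i=1}^n\lambda_ix_i$ with distinct $x_i\in X$ and non-zero $\lambda_i\in\F$. Write $\supp(u)=\{x_1,\dots,x_m\}$, where either $m=n$, or $m=n+1$ and $x_m=\mathbf 0$. Then
$$\|u\|=\min\bigg\{\max_{1\le i,j\le m}|c_{ij}|\,d(x_i,x_j):\ c_{ij}\in\F,\ \sum_{j=1}^m (c_{ij}-c_{ji})=\lambda_i\ \ \forall i\le n\bigg\},$$
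and the minimum is attained at a matrix with entries in $G_u$ and zero diagonal.
\end{enumerate}
\end{thm}

\begin{proof}
We prove two claims and then read off the three assertions.

\medskip
\noindent\textbf{Claim 1:} $\|\cdot\|$ is a $d$-compatible ultra-seminorm.

\begin{proof}
Each $p_{z,r}(u):=r\,|u(B(z,r))|$ is an ultra-seminorm, since $u(B(z,r))$ is linear in $u$. By \eqref{e:dipole}, $p_{z,r}(a-b)$ equals $r$ if $B(z,r)$ contains exactly one of $a,b$, and equals $0$ otherwise. In the first case $r\le d(a,b)$. Indeed, if $d(z,a)<r$ and $d(a,b)<r$, then also $d(z,b)<r$. Hence
$$p_{z,r}(a-b)\le d(a,b),$$
with equality for $z=a$ and $r=d(a,b)$. So $\|a-b\|=d(a,b)$. By \eqref{e:weak}, the cost of any one decomposition of $u$ bounds all the numbers $p_{z,r}(u)$. Thus $\|\cdot\|$ is finite and, being a supremum of ultra-seminorms, is an ultra-seminorm.
\end{proof}

\noindent\textbf{Claim 2:} Every $u$ has a decomposition $\sum_k s_k(a_k-b_k)$ of cost at most $\|u\|$ in which $s_k\in G_u$, the points $a_k\ne b_k$ lie in $\supp(u)$, and the $a_k$ are pairwise distinct.

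\begin{proof}
We use induction on the size of the support. For $u=\mathbf 0$ take the empty sum. Otherwise pick any $x\in\supp(u)$, and let $y$ be a point of $\supp(u)\setminus\{x\}$ nearest to $x$. Then
\begin{equation}\label{e:key}
|u(x)|\,d(x,y)\le\|u\|.
\end{equation}
This is trivial if $d(x,y)=0$. If $r:=d(x,y)>0$, then $x$ is the only support point in $B(x,r)$, so the left side is the term $r\,|u(B(x,r))|$ of \eqref{e:norm}.

Now ship the whole mass of $x$ to $y$. What remains is
$$v:=u-u(x)\cdot(x-y).$$
Claim 1 and \eqref{e:key} give
$$\|v\|\le\max\{\|u\|,\ |u(x)|\,d(x,y)\}=\|u\|.$$
We have $v(x)=0$ and $v(y)=u(x)+u(y)$, while all other masses are unchanged. Therefore $\supp(v)\subseteq\supp(u)\setminus\{x\}$ and $G_v\subseteq G_u$. Take the decomposition of $v$ given by the induction hypothesis and add the term $u(x)\cdot(x-y)$.
\end{proof}

(1) Let $\sigma$ be an ultra-seminorm with $\sigma(a-b)\le d(a,b)$ for all $a,b\in\oX$. Applying \eqref{e:weak} to the decomposition of Claim 2 we get $\sigma(u)\le\|u\|$. Together with Claim 1, this shows that $\|\cdot\|$ is the largest $d$-compatible ultra-seminorm. If $d$ is an ultra-metric and $u\ne\mathbf 0$, then $\|u\|>0$ by \eqref{e:key}.

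(2) By \eqref{e:weak} with $\sigma=\|\cdot\|$, every decomposition of $u$ costs at least $\|u\|$. So the decomposition of Claim 2 costs exactly $\|u\|$.

(3) Comparing the coefficients of $x_1,\dots,x_n$, we see that the constraints on $(c_{ij})$ say precisely that $u=\sum_{i,j}c_{ij}(x_i-x_j)$. By (2), every such matrix costs at least $\|u\|$. In Claim 2 the pairs $(a_k,b_k)$ are distinct, so we may put $c_{ij}:=s_k$ if $(x_i,x_j)=(a_k,b_k)$ for some $k$, and $c_{ij}:=0$ otherwise. This matrix satisfies the constraints, has entries in $G_u$ and zero diagonal, and costs $\|u\|$.
\end{proof}

\begin{remark}
Other results of \cite{MS} can be read off in the same way.
\begin{enumerate}
\item Formula \eqref{e:norm} involves only sums of masses. So $\|u\|$ does not change when $\F$ is replaced by a valued field extension, which is the fact behind \cite[Proposition 6.3]{MS}.
\item Let $u\ne\mathbf 0$ and $\rho:=\max_i|\lambda_i|$. Let $l_0$ and $l_1$ be the least and the greatest distance between distinct points of $\supp(u)$. Then $\rho l_0\le\|u\|\le\rho l_1$, as in \cite[Proposition 5.8]{MS}. The first inequality follows from \eqref{e:key}. The second follows from Theorem \ref{t:main}(2), since $|s|\le\rho$ for all $s\in G_u$.
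\end{enumerate}
\end{remark}

\section{Optimal transportation along a path}\label{s:path}

The point $x$ in Claim 2 was arbitrary. If we always continue from the point which has just received a shipment, then the plan takes a closed form.

\begin{corol}\label{c:path}
Let $u\ne\mathbf 0$. List $\supp(u)$ as $y_1,\dots,y_m$, where $y_1$ is arbitrary and $y_{k+1}$ is nearest to $y_k$ among the points not yet listed. Put $s_k:=u(y_1)+\dots+u(y_k)$. Then
$$u=\sum_{k=1}^{m-1}s_k(y_k-y_{k+1})\qquad\text{and}\qquad\|u\|=\max_{1\le k<m}|s_k|\,d(y_k,y_{k+1}).$$
\end{corol}

\begin{proof}
Put $u_1:=u$ and $u_{k+1}:=u_k-s_k(y_k-y_{k+1})$ for $k<m$. The vector $u_k$ has mass $s_k$ at $y_k$, mass $u(y_j)$ at $y_j$ for $j>k$, and no mass elsewhere. Since $s_m=0$ we get $u_m=\mathbf 0$, which is the first equality. The ball $B(y_k,d(y_k,y_{k+1}))$ contains no $y_j$ with $j>k$. As in Claim 2, this gives $|s_k|\,d(y_k,y_{k+1})\le\|u_k\|$ and $\|u_{k+1}\|\le\|u_k\|$. So the cost is at most $\|u\|$, and Theorem \ref{t:main}(2) gives equality.
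\end{proof}

Thus $m-1$ shipments suffice, and each of them is a partial sum of the masses. Moreover, one route is optimal for all vectors with a given support, over all NA valued fields.

\begin{example}
Let $\F=\mathbb Q_p$ with $|p|=1/p$. Take four points of $X$ with $d(y_1,y_2)=d(y_3,y_4)=1$ and with the other four distances equal to $R\ge1$. For
$$u=y_1+(p-1)y_2-y_3-(p-1)y_4$$
the partial sums are $1$, $p$ and $p-1$. Hence $\|u\|=\max\{1,R/p\}$.
\end{example}

\section{Some further problems}

\begin{enumerate}
\item A continuous version of the NA transportation problem is proposed in \cite[Section 9]{MS}. Formula \eqref{e:norm} makes sense, possibly with the value $\infty$, for finitely additive $\F$-valued measures of total mass zero on the clopen subsets of $\oX$. For which of them is it the cost of an optimal plan, suitably defined?
\item Optimal plans need not be unique. Is there a simple description of all optimal matrices in Theorem \ref{t:main}(3)?
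\end{enumerate}

\end{document}
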